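\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[noend,ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\AAW}{\mathsf{A}^{\operatorname{AW}}_{\rho}}
\newcommand{\AP}{\mathsf{A}^{\operatorname{P}}_{\rho}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\indic}[1]{\mathbf{1}_{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\title{On the Strength of Weak Predictions\\ in Online Allocation with Large Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

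\begin{document}
\maketitle

\begin{abstract}
We study online allocation with adversarial arrivals, where each request comes with a random prediction of the optimal decision that has only a small advantage $\gamma$ over a guess. We prove that such predictions are almost as useful as perfect ones when the ratio $B$ of budgets to request sizes is large. For AdWords with independent noise of known law, a polynomial-time algorithm has an expected ratio of $1-O(1/(\gamma\sqrt B))$, for any number of advertisers and queries. This rate is optimal for $\gamma\le 1/2$.

For general packing with $m$ resources and $T$ requests of at most $K$ options, we assume that the LP optimum is unique and is worth at least $B$ times a known bound on the values. A deterministic algorithm, polynomial for fixed $m$ and unaware of the noise law, then has an expected ratio of at least $1-\rho$ once $B\ge C\,m\ln(m+1)\ln(TK)/(\gamma\rho)^2$. We prove a matching lower bound for $m\ge8$, $\gamma\le1/2$ and long horizons. The same algorithm is $(1-\rho)$-consistent and tolerates order $\rho B$ adversarial errors, which is the optimal order. In contrast, when the optimum is not unique, we show that consistency and average-case performance conflict for every $B$.
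\end{abstract}

\section{Introduction}

An online algorithm commits to its decisions before seeing the rest of its input, and competitive analysis measures what this costs against an optimum computed in hindsight. In allocation problems, the cost does not disappear with scale. For instance, no AdWords algorithm can guarantee more than a fraction $1-1/e$ of the optimal revenue, even with very small bids \citep{msvv}. Learning-augmented algorithms \citep{lv,psk} try to pass such barriers with the help of predictions that may be wrong. They are usually judged on three criteria:
\begin{itemize}
\item Consistency: the ratio to the optimum guaranteed when all the predictions are correct.
\item Robustness: the ratio guaranteed whatever the predictions are.
\item Smoothness: the way the guarantee depends on the amount of error.
\end{itemize}

\paragraph{Average-case performance.}
\citet{bp25} set a fourth criterion against these three: the expected performance on a worst-case input when the prediction is random. In ski rental, they assume that the prediction indicates the right decision with probability at least $Q\ge1/2$. For their family of algorithms, the expected ratio stays away from $1$ unless $Q$ tends to $1$, and improving it makes the smoothness worse.

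This leads to two questions for problems that involve many decisions. If a constant fraction of the predictions are wrong, must a constant fraction of the optimum be lost? And must average-case performance be paid for with the other criteria? We answer both for online allocation with large budgets.

\paragraph{Weak predictions.}
An adversary fixes in advance a sequence of $T$ requests. Request $t$ reveals a finite set $O_t$ of options, including a null option $\perp$, and the algorithm irrevocably selects one of them. The request comes with a prediction $y_t\in O_t$ of the option $x_t$ used by an offline solution $x$. The prediction error is $\eta=\#\{t:y_t\ne x_t\}$.

\begin{definition}[Weak predictions]\label{def:weak}
Let $\gamma\in(0,1]$.
\begin{itemize}
\item The predictions have \emph{advantage $\gamma$} if, for all $t$ and all $o\in O_t\setminus\{x_t\}$,
\[
\Pr(y_t=x_t\mid y_1,\dots,y_{t-1})\ge\Pr(y_t=o\mid y_1,\dots,y_{t-1})+\gamma\;.
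\]
\item They have \emph{known noise with signal $\gamma$} if they are independent, and $y_t$ is set to $x_t$ with probability $\gamma$ and is otherwise drawn from a fixed distribution $\nu_t$ on $O_t$. The algorithm knows $\gamma$ and receives $\nu_t$ with request $t$. The noise is \emph{uniform} if each $\nu_t$ is uniform.
\end{itemize}
\end{definition}

Uniform noise with signal $\gamma$ has advantage $\gamma$. So do predictions that are correct with conditional probability at least $Q=\frac{1+\gamma}2$, which is the assumption of \citet{bp25} applied to each decision. In that case the actual error rates may vary adversarially between requests. The \emph{average ratio} of an algorithm is the infimum of $\E[\ALG]/\OPT$ over all instances, predicted optimal solutions and admissible prediction laws. No randomness is assumed in the requests or in their order.

\subsection{Contributions}
We show that, with large enough budgets, any positive advantage can be amplified online into a near-optimal allocation, and we determine how large the budgets must be. Throughout, one request uses at most a fraction $1/B$ of any budget.

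We first consider \textit{AdWords} with known noise. We give a polynomial-time algorithm with an average ratio of at least $1-16/(\gamma\sqrt B)$, for any number of advertisers and queries (Theorem \ref{thm:aw}). Hence, in the small-bids limit, every fixed signal $\gamma>0$ moves the optimal ratio from $1-1/e$ to $1$. The rate is tight for uniform noise and $\gamma\le1/2$ (Proposition \ref{prop:aw-lb}). We also prove that, if the predictions may describe an arbitrary optimal solution, no algorithm has both its consistency and its average ratio close to $1$ (Proposition \ref{prop:conflict}).

We then turn to general \textit{online packing} with unknown noise. We call an instance regular if its LP optimum is unique and at least $B$, the values being in $[0,1]$. On regular instances with large budgets, the conflict above disappears. One deterministic algorithm, with a parameter $\rho$, has a ratio of $1-\rho$ with perfect predictions, with up to $\rho B/20$ adversarial errors, and on average for every advantage above an explicit threshold (Theorem \ref{thm:pack}). Its tolerance to errors has the best order allowed by its consistency (Proposition \ref{prop:smooth}). Moreover, any consistency-robustness guarantee relative to a feasible advised solution extends to weak predictions, with the same robustness (Corollary \ref{cor:robust}).

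Finally, we prove a lower bound that matches this guarantee, including its logarithmic factors (Theorem \ref{thm:lb}). With $m\ge8$ resources, $\gamma\le1/2$, a horizon $T\ge(mB)^8$ and at most $T$ options per request, the optimal average ratio on regular instances is
\[
1-\Theta\left(\min\left\{1,\ \sqrt{\frac{m\,\ln m\,\ln T}{\gamma^2B}}\right\}\right).
\]

The two algorithms share one idea. A weak prediction says little about the current decision, but the past predictions together reveal how much of each resource the optimum has already spent. Keeping pace with this spending is enough, even if many individual decisions differ from the optimal ones.

\subsection{Related work}

\paragraph{Tradeoffs between criteria.}
\citet{adel} showed that optimizing consistency and robustness can make an algorithm collapse under very small errors. \citet{bp25} exhibited tradeoffs among all four criteria for specific algorithms in line search, one-max search and ski rental. \citet{bcpa} then obtained a smooth Pareto-optimal deterministic algorithm for one-max search. These works use a single prediction.

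\paragraph{Randomly correct predictions.}
\citet{gpss} studied caching and covering with predictions that are correct with a small probability, and obtained ratios that depend on this probability. Our known-noise model is close to the randomly infused advice of \citet{egps}. \citet{degps} let an adversary replace each suggestion with probability $\beta$. For bipartite matching with unit capacities, they prove the ratio $\max\{\frac12,(1-\beta\tau)\frac{1-e^{-(1-\tau)}}{1-\tau}\}$, where $\tau$ is a trust parameter. This is bounded away from $1$ for each $\beta>0$. Offline, weak predictions have been amplified for Max-Cut and other constraint satisfaction problems \citep{cdglp,gmm}, where all the predictions are seen before any decision is made. To our knowledge, no ratio tending to $1$ at a fixed noise level was known for AdWords or packing with adversarial arrivals. Our title alludes to the analogous phenomenon in learning theory \citep{schapire}.

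\paragraph{AdWords.}
Tradeoffs between following advice and remaining competitive were obtained by \citet{mns}, \citet{se} and \citet{cjs}. Their consistency is relative to the value of the advice, which can be far from optimal for weak predictions. Other works predict one parameter per advertiser, with guarantees that degrade with the error on these parameters \citep{lmrx,cp}. Our algorithm uses the standard unbiased correction for noisy labels \citep{ndrt}, and controls its variance by forced exploration, as in \citet{acfs}.

\paragraph{Online packing.}
In random order, budgets of order $\ln m/\rho^2$ are necessary and sufficient for a ratio of $1-\rho$ \citep{awy,krtv}. The work closest to ours in technique is that of \citet{gsw}, on independent stochastic requests with one sample from each distribution. Their exponential prices follow estimates of the optimal cumulative consumption and tolerate additive errors in them. Lemma \ref{lem:track} is a deterministic version of this principle, which is also related to response-based approachability \citep{bs}. We obtain the estimates by combining the counting of price-based solutions \citep{dh,awy} with empirical risk minimization under bounded noise \citep{mn}. Our lower bound borrows the hypercube of resources from \citet{awy}, the orthogonal strategy of vector balancing games \citep{spencer}, and the second-moment method for detection problems \citep{abdl}.

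\section{Average-Case Analysis in AdWords}\label{sec:aw}

In this section, each option $o\in O_t$ has a vector $a_t(o)\in[0,1]^m$, with $a_t(\perp)=0$. Given known weights $w_i>0$, a sequence of options $z$ earns the revenue
\[
\operatorname{Rev}(z)=\sum_{i=1}^m w_i\min\Big(B,\ \sum_{t=1}^Ta_{t,i}(z_t)\Big),
\]
and $\OPT=\max_z\operatorname{Rev}(z)$. AdWords is the case where advertiser $i$ has a budget $w_iB$ and bids at most $w_i$. Assigning a query to $i$ is then an option whose only nonzero coordinate is the $i$-th one, equal to the bid divided by $w_i$. Our analysis also allows options that charge several advertisers.

\subsection{Near-optimality via debiasing}

Under known noise, the vector
\[
\hat a_t=\frac1\gamma\Big(a_t(y_t)-(1-\gamma)\,\E_{o\sim\nu_t}[a_t(o)]\Big)
\]
is an unbiased estimate of $a_t(x_t)$. We use it to favor the advertisers that have spent less than in $x$. The difficulty is that an advertiser may bid on far more than $B$ queries, so that the accumulated estimation error exceeds its whole budget. However, such an advertiser is also often suggested by the predictions. Following them with a small probability $\rho$ therefore gives each advertiser an extra allocation that compensates for the variance of its estimate.

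\begin{algorithm}[h]
\caption{$\AAW$, for $\rho\in(0,1/2]$}
\DontPrintSemicolon
$\kappa\gets\rho\gamma^2/16$, \quad $\theta\gets1-2\rho$, \quad $U\gets0\in\R^m$\;
\For{each request $t$}{
let $g_t\in O_t$ maximize $\sum_iw_ie^{\kappa U_i}a_{t,i}(o)$\;
draw $I_t\sim\operatorname{Bernoulli}(\rho)$; select $z_t=y_t$ if $I_t=1$, and $z_t=g_t$ otherwise\;
$U\gets U+\theta\hat a_t-(1-I_t)\,a_t(g_t)-\frac12I_t\,a_t(y_t)$\;
}
\end{algorithm}

Only half of the extra allocation is recorded in $U$. The other half covers the risk of underestimating what $x$ spends.

\begin{theorem}\label{thm:aw}
Let $x$ be any sequence of options, and assume that the predictions of $x$ have known noise with signal $\gamma$. For all $\rho\in(0,1/2]$, the output $z$ of $\AAW$ satisfies
\[
\E[\operatorname{Rev}(z)]\ge\Big(1-2\rho-\frac{32}{\rho\gamma^2B}\Big)\operatorname{Rev}(x)\;.
\]
In particular, if $\gamma\sqrt B\ge8$, then $\rho=\frac4{\gamma\sqrt B}$ gives an average ratio of at least $1-\frac{16}{\gamma\sqrt B}$.
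\end{theorem}

Neither $m$ nor $T$ appears in this bound. It follows from the next lemma, in which $S_i=\sum_ta_{t,i}(x_t)$ and $A_i=\sum_ta_{t,i}(z_t)$.

\begin{lemma}\label{lem:aw}
With $\mu=\rho\gamma^2/32$, it holds that $\E\big[\sum_iw_ie^{\mu(\theta S_i-A_i)}\big]\le\sum_iw_i$.
\end{lemma}

\begin{proof}
Fix a step $t$ and a coordinate $i$, and condition on the previous steps, which determine $g_t$. Write
\[
s=a_{t,i}(x_t),\qquad g=a_{t,i}(g_t),\qquad Y=a_{t,i}(y_t),\qquad q=\E[Y]\;.
\]
We have $\hat a_{t,i}=s+(Y-q)/\gamma$ and $\hat a_{t,i}\le1/\gamma$. Since $\operatorname{Var}(Y)\le q$ and $\gamma s\le q$,
\[
\E[\hat a_{t,i}^2]\le s^2+q/\gamma^2\le2q/\gamma^2\;.
\]
The increment of $U_i$ is $\xi=\theta\hat a_{t,i}-C$, where $C=(1-I_t)g+I_tY/2\in[0,1]$ has mean $(1-\rho)g+\rho q/2$. Thus $\kappa\xi\le1$ and $\E[\xi^2]\le4q/\gamma^2+2\E[C]$. Using $e^u\le1+u+u^2$ for $u\le1$, and $4\kappa/\gamma^2=\rho/4$, we obtain
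\[
\frac{\E[e^{\kappa\xi}]-1}{\kappa}
\le\theta s-(1-2\kappa)\Big((1-\rho)g+\frac{\rho q}2\Big)+\frac{\rho q}4
\le\theta(s-g)\;.
\]
The last step uses $(1-2\kappa)(1-\rho)\ge\theta$ and $1-2\kappa\ge1/2$. Multiply by $w_ie^{\kappa U_i}$ and sum over $i$. By the choice of $g_t$, the right-hand sides add up to a nonpositive number. Hence $\sum_iw_ie^{\kappa U_i}$ is a supermartingale, and at the end of the sequence
\begin{equation}\label{eq:U}
\E\Big[\sum_iw_ie^{\kappa U_i}\Big]\le\sum_iw_i\;.
\end{equation}

Next, let $V_i=\theta S_i-A_i-U_i$. The contribution of step $t$ to $V_i$ is $\zeta=\theta(q-Y)/\gamma-I_tY/2$. It satisfies $\kappa\zeta\le1$, $\E[\zeta]=-\rho q/2$ and $\E[\zeta^2]\le2q/\gamma^2+\rho q/2\le4q/\gamma^2$. Therefore
\[
\E[e^{\kappa\zeta}]\le1+\kappa\Big(-\frac{\rho q}2+\frac{\rho q}4\Big)\le1\;,
\]
which gives $\E[e^{\kappa V_i}]\le1$. Finally, $\mu=\kappa/2$, so $e^{\mu(\theta S_i-A_i)}\le\frac12(e^{\kappa U_i}+e^{\kappa V_i})$, and the claim follows from \eqref{eq:U}.
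\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:aw}]
For every $i$, we claim that
\[
\theta\min(B,S_i)-\min(B,A_i)\le\frac{e^{\mu(\theta S_i-A_i)}-1}{\mu}+\frac{\min(B,A_i)}{\mu B}\;.
\]
If $A_i<B$, the left-hand side is at most $\theta S_i-A_i$, and the claim follows from $e^u-1\ge u$. If $A_i\ge B$, the left-hand side is nonpositive and the right-hand side is positive. Summing with the weights $w_i$ and applying Lemma \ref{lem:aw} gives
\[
\theta\operatorname{Rev}(x)\le\Big(1+\frac1{\mu B}\Big)\E[\operatorname{Rev}(z)]\;.
\]
We conclude with the inequality $\theta/(1+u)\ge\theta-u$, valid for $u\ge0$.
\end{proof}

\subsection{Limits of the amplification}

We now show that the rate of Theorem \ref{thm:aw} cannot be improved. All the impossibility results of the paper apply to randomized algorithms. They remain true if $T$ is announced, since instances can be padded with requests offering only $\perp$.

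\begin{proposition}\label{prop:aw-lb}
Let $\gamma\le1/2$ and let $B\ge1/\gamma^2$ be an integer. Under uniform noise with signal $\gamma$, every algorithm has an average ratio of at most $1-\frac1{768\gamma\sqrt B}$, even with two advertisers and unit bids.
\end{proposition}

\begin{proof}
Both advertisers have budget $B$, and both bid on the first $B$ queries. The solution $x$ gives $N$ of these queries to advertiser $1$ and the others to advertiser $2$. Then come $B-N$ queries for advertiser $1$ only and $N$ for advertiser $2$ only, all assigned by $x$. Thus $x$ is optimal and $\OPT=2B$. If the algorithm gives $Z$ of the first $B$ queries to advertiser $1$, its revenue is at most $2B-|Z-N|$. It suffices to find a distribution of $x_1,\dots,x_B$ for which $\E|Z-N|\ge\sqrt B/(384\gamma)$.

Assume first that $\gamma\le1/16$, and let $\delta=1/(8\gamma\sqrt B)$. Draw a uniform sign $\sigma$, then independent $x_t\in\{1,2\}$ with $\Pr(x_t=1)=\frac12+\sigma\delta$. Given $\sigma$, each prediction equals $1$ or $2$ with probabilities $p\pm\sigma\gamma\delta$, where $p=\frac{1-\gamma}3+\frac\gamma2\ge\frac13$ and $\gamma\delta\le\frac1{16}$. The Kullback--Leibler divergence between the two laws of $(y_1,\dots,y_B)$ is
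\[
2B\gamma\delta\ln\frac{p+\gamma\delta}{p-\gamma\delta}\le\frac{4B\gamma^2\delta^2}{p-\gamma\delta}\le\frac14\;.
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. The two values of $\E[N\mid\sigma]$ are $2B\delta$ apart, so $\E\big|Z-\E[N\mid\sigma]\big|\ge B\delta/2$. As $\operatorname{Var}(N\mid\sigma)\le B/4$, we deduce that
\[
\E|Z-N|\ge\frac{\sqrt B}{16\gamma}-\frac{\sqrt B}2\ge\frac{\sqrt B}{32\gamma}\;.
\]

If $1/16<\gamma\le1/2$, draw the $x_t$ independently and uniformly in $\{1,2\}$. Let $M$ be the number of $t\le B$ with $y_t=\perp$, so that $\E[M]\ge B/6$. Condition on the first $B$ predictions, on the coins of the algorithm, and on the $x_t$ with $y_t\ne\perp$. Then $Z$ is fixed, and $N$ is a constant plus a sum of $M$ fair bits. By symmetry and Khintchine's inequality, the conditional mean of $|Z-N|$ is at least $\sqrt M/4\ge M/(4\sqrt B)$. Hence $\E|Z-N|\ge\sqrt B/24\ge\sqrt B/(384\gamma)$.
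\end{proof}

\paragraph{Consistency and average-case tradeoff.}
Algorithm $\AAW$ subtracts the expected noise even when the predictions happen to be perfect, and this can mislead it. The next proposition shows that every algorithm faces this difficulty, however large the budgets are.

\begin{proposition}\label{prop:conflict}
Let $B\ge1$ be an integer. Suppose that an algorithm has an expected ratio of at least $c$ whenever $y$ is an optimal solution, and an average ratio of $a$ under uniform noise with signal $\gamma$. Then $c+a\le2-\frac{1-\gamma}6$.
\end{proposition}

\begin{proof}
Start with the same $B$ shared queries, and draw their predictions as noisy copies of $(1,\dots,1)$. Let $N_i$ be the number of predictions equal to $i$, and $Z_i$ the number of these queries that the algorithm gives to $i$. We consider two continuations, both with $\OPT=2B$.
\begin{itemize}
\item If $B$ queries for advertiser $2$ follow, then $(1,\dots,1)$ extends to an optimal solution. We complete the predictions with uniform noise. The revenue is at most $B+Z_1$.
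\item If $B-N_i$ queries for each advertiser $i$ follow, then $(y_1,\dots,y_B)$ extends to an optimal solution. We complete the predictions without errors. The revenue is at most $2B+Z_2-N_2$.
\end{itemize}
Since $Z_1+Z_2\le B$, we obtain $2B(a+c)\le4B-\E[N_2]=4B-(1-\gamma)B/3$.
\end{proof}

\section{Smooth Algorithm for Online Packing}\label{sec:pack}

In online packing, there are $m$ resources, each with a hard budget $B$. Each request has at most $K$ options, where $K\ge2$. An option $o\in O_t$ has a value $v_t(o)\in[0,1]$ and a consumption $a_t(o)\in[0,1]^m$, both zero for $\perp$. The goal is to maximize the total value without exceeding any budget. The benchmark $\OPT$ is the value of the linear program
\begin{equation}\label{eq:lp}
\max_{X\ge0}\ \sum_{t,o}v_t(o)X_{t,o}
\quad\text{subject to}\quad
\sum_{t,o}a_{t,i}(o)X_{t,o}\le B\ \ \forall i,\qquad\sum_{o\in O_t}X_{t,o}=1\ \ \forall t\;.
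\end{equation}

An instance is \emph{regular} if \eqref{eq:lp} has a unique optimal solution $X$ and $\OPT\ge B$. Uniqueness holds almost surely after an arbitrarily small independent continuous perturbation of the values of the non-null options. The second condition says that no single request accounts for much of the optimum. The predicted solution $x$ is defined by $x_t=o$ if $X_{t,o}=1$, and $x_t=\perp$ if $X$ splits request $t$ between several options.

For a sequence of options $z$ of length at least $t$, we write
\[
S_0^t(z)=\sum_{s\le t}v_s(z_s)\qquad\text{and}\qquad S_i^t(z)=\sum_{s\le t}a_{s,i}(z_s)\quad(1\le i\le m)\;.
\]
We denote the Hamming distance by $d$. Changing one option changes each $S_i^t$ by at most $1$.

\paragraph{Price-based solutions.}
For $\lambda\in\R^m$, let $h_\lambda(t)$ be the maximizer of $v_t(o)-\langle\lambda,a_t(o)\rangle$ over $O_t$ if it is unique, and $\perp$ otherwise. The set
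\[
\cH_t=\{(h_\lambda(1),\dots,h_\lambda(t)):\lambda\in\R^m\}
\]
depends only on the first $t$ requests. Let $\hat h^t$ be an element of $\cH_t$ closest to $y_{\le t}=(y_1,\dots,y_t)$, with ties broken by a fixed rule.

\paragraph{The algorithm.}
For $\rho\in(0,1]$, set
\begin{equation}\label{eq:param}
\eps=\frac\rho{20},\qquad D=\frac{\eps^2B}{\ln(m+1)},\qquad\kappa=\frac\eps D,\qquad\beta=e^{-4\eps}\;.
\end{equation}
Let $\tau$ be the first time $t$ at which $d(\hat h^t,y_{\le t})>\eps B$, with $\tau=\infty$ if there is none. The algorithm accepts the predictions before $\tau$ as they are, and corrects the later ones. After step $t$, it can compute the sequence $\hat x^t$ of length $t$ given by
\[
\hat x^t_s=y_s\ \text{ if }s<\tau,\qquad\hat x^t_s=\hat h^t_s\ \text{ if }s\ge\tau\;.
\]
It uses the estimate $\hat S^t=S^t(\hat x^t)$, with $\hat S^0=0$.

\begin{algorithm}[h]
\caption{$\AP$, for $\rho\in(0,1]$}\label{alg:pack}
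\DontPrintSemicolon
\For{each request $t$}{
$p_0\gets\exp\big(\kappa(\beta^3\hat S^{t-1}_0-S_0^{t-1}(z))\big)$\;
$p_i\gets\exp\big(\kappa(S_i^{t-1}(z)-\beta\hat S_i^{t-1})\big)$ for $1\le i\le m$\;
let $z_t\in O_t$ maximize $F_t(o)=\beta p_0v_t(o)-\sum_{i=1}^mp_ia_{t,i}(o)$\;
select $z_t$ if it fits in the remaining budgets, and $\perp$ otherwise\;
read $y_t$ and compute $\hat S^t$\;
}
\end{algorithm}

The algorithm is deterministic and always feasible. It does not use $\gamma$, $T$ or $K$, and it reads $y_t$ only after serving request $t$.

\begin{theorem}\label{thm:pack}
Let $\rho\in(0,1]$ and $B\ge400\,m\ln(m+1)/\rho^2$. On every regular instance, the following holds.
\begin{enumerate}
\item[(i)] If $\eta\le\rho B/20$, then $\AP\ge(1-\rho)\OPT$. In particular, for arbitrary predictions,
\[
\frac{\AP}{\OPT}\ge1-\rho-\frac{20}\rho\cdot\frac\eta B\;.
\]
\item[(ii)] If the predictions have advantage $\gamma$ and
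\[
B\ge3200\,\frac{m\ln(m+1)\ln(TK)}{\gamma^2\rho^2}\;,
\]
then $\E[\AP]\ge(1-\rho)\OPT$.
\end{enumerate}
\end{theorem}

The first statement gives the consistency and the smoothness. The second covers a very different regime, in which almost half of the predictions, or more when $K>2$, can be wrong, and $\eta$ can be much larger than $B$. The proof has two parts: the past decisions of the optimum can be recovered, and knowing them approximately is sufficient.

\subsection{Decoding the past decisions}

\begin{lemma}\label{lem:structure}
On a regular instance, $x$ is feasible and $S_0^T(x)\ge\OPT-m$. Moreover, $x_{\le t}\in\cH_t$ and $|\cH_t|\le(tK^2)^m$ for all $t\ge1$.
\end{lemma}

\begin{proof}
The sequence $x$ is obtained from $X$ by dropping the split requests, so it is feasible. The unique optimum $X$ is a basic solution, hence it has at most $T+m$ nonzero coordinates. Each request has at least one, so at most $m$ requests are split. This gives the bound on the value.

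The dual of \eqref{eq:lp} has variables $\lambda\in\R_+^m$ and $u\in\R^T$, and constraints $u_t\ge v_t(o)-\langle\lambda,a_t(o)\rangle$. By strict complementarity \citep{gt}, there is a pair of optimal primal and dual solutions in which a primal variable is positive if and only if its dual constraint is tight. The primal solution must be $X$. Thus, for this $\lambda$, the support of $X_{t,\cdot}$ is exactly the set of maximizers of $v_t(o)-\langle\lambda,a_t(o)\rangle$, and $x_t=h_\lambda(t)$ for all $t$.

Finally, an element of $\cH_t$ is determined by the signs, in $\{-,0,+\}$, of $n\le tK(K-1)/2$ affine functions of $\lambda$, one for each pair of options of the same request. Let $f(n,m)$ be the largest number of sign patterns of $n$ affine functions on $\R^m$. A new hyperplane splits only the faces that it meets, each into at most three parts, so $f(n,m)\le f(n-1,m)+2f(n-1,m-1)$. With $f(0,m)=f(n,0)=1$, induction gives $f(n,m)\le(2n+1)^m\le(tK^2)^m$.
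\end{proof}

\begin{lemma}\label{lem:decode}
On a regular instance, if the predictions have advantage $\gamma$, then
\[
\Pr\big(\exists t\le T:\ d(\hat h^t,x_{\le t})>D\big)\le(TK)^{2m}e^{-\gamma^2D/2}\;.
\]
\end{lemma}

\begin{proof}
Fix $t$ and $h\in\cH_t$ with $d(h,x_{\le t})>D$. For each $s\le t$ with $h_s\ne x_s$, let $Z_s=\indic{y_s=x_s}-\indic{y_s=h_s}$. Then
\[
\sum_sZ_s=d(h,y_{\le t})-d(x_{\le t},y_{\le t})\;.
\]
Since $x_{\le t}\in\cH_t$, this sum is nonpositive whenever $\hat h^t=h$. Given the earlier predictions, $Z_s$ lies in $[-1,1]$ and has mean at least $\gamma$. By Hoeffding's lemma, the conditional mean of $e^{-\gamma Z_s}$ is at most $e^{-\gamma^2/2}$. Therefore
\[
\Pr(\hat h^t=h)\le\E\big[e^{-\gamma\sum_sZ_s}\big]\le e^{-\gamma^2D/2}\;.
\]
The sets $\cH_t$ do not depend on the predictions, and there are at most $T(TK^2)^m\le(TK)^{2m}$ pairs $(t,h)$. A union bound concludes the proof.
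\end{proof}

This lemma does not allow us to predict $x_{t+1}$. The next request can always be placed so as to separate price vectors that agree on the past, as Section \ref{sec:lb} illustrates. We only use the lemma to estimate the cumulative quantities $S^t(x)$.

\subsection{Tracking via exponential prices}

The next lemma is deterministic. The target sequence may depend on the entire input, and the estimates may be revised arbitrarily from one step to the next.

\begin{lemma}\label{lem:track}
Assume that $D\ge1$. Let $\tilde x$ be any sequence of options, and run Algorithm \ref{alg:pack} with any estimates satisfying $\|\hat S^t-S^t(\tilde x)\|_\infty\le D$ for $0\le t<T$. Then
\[
S_0^T(z)\ge\beta^3S_0^T(\tilde x)-\eps B\qquad\text{and}\qquad S_i^T(z)\le\beta S_i^T(\tilde x)+\eps B\quad(1\le i\le m)\;.
\]
\end{lemma}

\begin{proof}
Define
\[
P_0^t=\exp\big(\kappa(\beta^3S_0^t(\tilde x)-S_0^t(z))\big),\qquad
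P_i^t=\exp\big(\kappa(S_i^t(z)-\beta S_i^t(\tilde x))\big),\qquad
\Phi^t=\sum_{i=0}^mP_i^t\;.
\]
Since $\kappa D=\eps$, the prices of step $t$ satisfy $e^{-\eps}p_i\le P_i^{t-1}\le e^\eps p_i$ for $0\le i\le m$. Since $\kappa\le\eps$, the mean value theorem gives $e^{\kappa(a-b)}-1\le\kappa(e^\eps a-e^{-\eps}b)$ for all $a,b\in[0,1]$. Combining these inequalities,
\[
P_i^{t-1}\big(e^{\kappa(a-b)}-1\big)\le\kappa p_i\big(e^{2\eps}a-e^{-2\eps}b\big)=\kappa e^{2\eps}p_i\,(a-\beta b)\;.
\]
Apply this with $(a,b)=(\beta^3v_t(\tilde x_t),v_t(z_t))$ for $i=0$, and with $(a,b)=(a_{t,i}(z_t),\beta a_{t,i}(\tilde x_t))$ for $i\ge1$. We obtain
\begin{align*}
\frac{\Phi^t-\Phi^{t-1}}{\kappa e^{2\eps}}
&\le p_0\big(\beta^3v_t(\tilde x_t)-\beta v_t(z_t)\big)+\sum_{i=1}^mp_i\big(a_{t,i}(z_t)-\beta^2a_{t,i}(\tilde x_t)\big)\\
&=\beta^2F_t(\tilde x_t)-F_t(z_t)\;.
\end{align*}
This is nonpositive, because $F_t(z_t)\ge F_t(\tilde x_t)$ and $F_t(z_t)\ge F_t(\perp)=0$. Hence $P_i^T\le\Phi^0=m+1$ for every $i$. Taking logarithms proves the lemma, as $\ln(m+1)/\kappa=\eps B$.
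\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pack}]
The assumption on $B$ and the inequality $\eps\le\ln2$ give $1\le m\le D\le\eps B$. Define the target $\tilde x$ by $\tilde x_s=y_s$ for $s<\tau$, and $\tilde x_s=x_s$ for $s\ge\tau$. We say that the predictions are \emph{good} if
\[
d(\tilde x,x)\le2\eps B\qquad\text{and}\qquad d(\hat x^t,\tilde x_{\le t})\le D\ \text{ for all }t\;.
\]

Suppose that they are good. Then Lemma \ref{lem:track} applies. As $x$ is feasible, we have for $i\ge1$
\[
S_i^T(z)\le e^{-4\eps}(1+2\eps)B+\eps B\le(e^{-2\eps}+\eps)B\le B\;,
\]
so every $z_t$ fits and is selected. Using Lemma \ref{lem:structure}, then $m\le\eps B$ and $B\le\OPT$, we get
\begin{equation}\label{eq:good}
\AP\ge e^{-12\eps}(\OPT-m-2\eps B)-\eps B\ge(1-16\eps)\OPT\;.
\end{equation}

\noindent\textbf{Consistency and smoothness.}
If $\eta\le\eps B$, then $d(\hat h^t,y_{\le t})\le d(x_{\le t},y_{\le t})\le\eps B$ for all $t$. Hence $\tau=\infty$, $\tilde x=y$ and $\hat x^t=y_{\le t}$. The predictions are good, and \eqref{eq:good} proves the first claim of (i). The second claim follows, since its right-hand side is negative when $\eta>\eps B$.

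\noindent\textbf{Average case.}
The assumption of (ii) means that $\gamma^2D\ge8m\ln(TK)$. By Lemma \ref{lem:decode}, with probability at least $1-1/T$, we have $d(\hat h^t,x_{\le t})\le D$ for all $t$. On this event, $d(\hat x^t,\tilde x_{\le t})\le D$ for all $t$. Moreover, with $t_0=\min(\tau-1,T)$,
\[
d(\tilde x,x)=d(y_{\le t_0},x_{\le t_0})\le d(y_{\le t_0},\hat h^{t_0})+d(\hat h^{t_0},x_{\le t_0})\le\eps B+D\le2\eps B\;,
\]
so the predictions are good. Finally, $T\ge\OPT\ge B\ge1/\eps$, and \eqref{eq:good} yields $\E[\AP]\ge(1-\eps)(1-16\eps)\OPT\ge(1-\rho)\OPT$.
\end{proof}

\paragraph{Running time.}
Enumerating the faces of the hyperplane arrangement of Lemma \ref{lem:structure} computes $\hat h^t$ in $(TK)^{O(m)}$ arithmetic operations. The algorithm is thus polynomial for fixed $m$. We do not know whether the same guarantee can be reached in time polynomial in $m$.

\subsection{Optimal smoothness and robustness}

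Theorem \ref{thm:pack} gives no worst-case guarantee beyond $\rho B/20$ errors. A sharp drop at this scale is unavoidable, even with one resource and without any average-case requirement.

\begin{proposition}\label{prop:smooth}
Let $B\ge1$ be an integer and $\rho\in(0,1/8]$. For every algorithm that is $(1-\rho)$-consistent on regular instances, there are a regular instance and predictions with $\eta=2\lceil8\rho B\rceil$ for which its expected ratio is at most $1/2$.
\end{proposition}

\begin{proof}
We use one resource. Each request is an item to accept or reject, and every prediction says to accept. Start with $2B$ items of size $1/2$ with distinct values in $[1/2,1]$. If the sequence stops there, it is regular, the predictions are perfect, and $\OPT\le2B$. Each item is worth at least its size, so the expected remaining budget is at most $2\rho B$.

Let $k=\lceil8\rho B\rceil\le B$, and append $8B$ items of value $1$ and size $k/(8B)$. The unique optimum now accepts all the new items and rejects the $2k$ least valuable old ones. Thus $\eta=2k$ and $\OPT\ge8B$. In expectation, the algorithm accepts at most $2\rho B\cdot8B/k\le2B$ new items, so its expected value is at most $4B$.
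\end{proof}

Robustness is obtained by composition, because $\AP$ turns weak predictions into a feasible solution revealed online.

\begin{corollary}\label{cor:robust}
Let $\ALG$ be an online algorithm that receives with each request the decision of a feasible advised solution. Suppose that, on some class of regular instances and for every fixed advice, its expected value is at least $r\,\OPT$ and at least $c$ times the value of the advice. If it is advised by $\AP$, then it is $r$-robust on this class. Its expected ratio is at least $(1-\rho)c$ under the assumptions of Theorem \ref{thm:pack}, both when $\eta\le\rho B/20$ and in the setting of (ii).
\end{corollary}

\begin{proof}
Simulate $\AP$ with its own budgets. Given the predictions, its output is a fixed feasible solution. Apply the guarantees of $\ALG$ conditionally on the predictions, then Theorem \ref{thm:pack}.
\end{proof}

\section{Average-Case Lower Bound for Online Packing}\label{sec:lb}

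The budget in Theorem \ref{thm:pack} exceeds the one needed in random order by a factor of order $m\ln(TK)/\gamma^2$. We show that this entire factor is necessary for long horizons. This holds already when each request is an item to accept or reject, and each prediction is independently correct with a known probability $Q=\frac{1+\gamma}2$, which is uniform noise with signal $\gamma$.

\begin{theorem}\label{thm:lb}
There is a universal constant $c_0>0$ with the following property. Let $m\ge8$, $B\ge1$ and $T\ge(mB)^8$ be integers, and let $\gamma\in(0,1/2]$. For every algorithm, there is a regular instance with $m$ resources, $K=2$ and at most $T$ requests on which, under uniform noise with signal $\gamma$,
\[
\frac{\E[\ALG]}{\OPT}\le1-c_0\min\left\{1,\ \sqrt{\frac{m\,\ln m\,\ln T}{\gamma^2B}}\right\}.
\]
\end{theorem}

The instance is divided into rounds. In each round, the optimum accepts either no item or $\Delta$ items, where $\Delta$ can be of order $m\ln T/\gamma^2$, and the predictions do not reveal which case occurs. The accepted items are encoded in the optimal prices of auxiliary resources. Each round uses finer digits of the same prices, so these resources can be reused. The algorithm thus makes an error of order $\Delta$ in every round. We orient each new error orthogonally to the sum of the previous ones, so that they cannot cancel.

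\subsection{Construction of the instances}

\paragraph{Parameters.}
Let $L=\lfloor\sqrt T\rfloor\ge(mB)^4$, and consider the positive integers
\[
k_0=\lfloor\log_4(m/2)\rfloor,\qquad J_0=\lfloor m/4\rfloor,\qquad\ell_0=\Big\lfloor\frac{\ln L}{12\gamma^2}\Big\rfloor\;.
\]
Among the positive integers $k\le k_0$, $J\le J_0$, $\ell\le\ell_0$ with $kJ\ell\le B$, choose a triple maximizing $M=kJ\ell$. Increasing one factor by $1$ at most doubles the product, hence
\begin{equation}\label{eq:M}
M\ge\min\{B/2,\ k_0J_0\ell_0\}\ge c_1\min\Big\{B,\ \frac{m\ln m\ln T}{\gamma^2}\Big\}
\end{equation}
for a universal constant $c_1>0$. Set
\[
\Delta=J\ell,\qquad n=\lfloor B/M\rfloor,\qquad\omega=\frac1{10L^2},\qquad\delta=\frac1{256JB}\;.
\]

\paragraph{Resources.}
There are $4^k$ \emph{main} resources, indexed by $\sigma\in\{-1,1\}^{2k}$. There are also $2J$ \emph{auxiliary} resources $(i,0)$ and $(i,1)$, for $1\le i\le J$. This makes at most $m$ resources, and the others are unused.

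An item has \emph{direction} $u\in\R^{2k}$, with $\|u\|_1\le1$, if it consumes $(1+\langle\sigma,u\rangle)/2$ of each main resource $\sigma$. Maximizing over $\sigma$ shows that a set of such items fits in the main resources if and only if
\begin{equation}\label{eq:cube}
(\text{number of items})+\|\text{sum of their directions}\|_1\le2B\;.
\end{equation}

\paragraph{Rounds.}
There are $kn$ rounds. Round $j$ has a direction $u_j$ and a bit $b_j$, which are deterministic and will be chosen later. For each $i\le J$, it also has a position $s_{j,i}$. If $b_j=0$, then $s_{j,i}=0$. If $b_j=1$, then $s_{j,i}$ is uniform on the grid $\Gamma=\{1/L,2/L,\dots,1\}$, independently of the other positions. Define affine functions on $[0,1]$ by
\[
g_{j,i}(s)=s_{j,i}^2-2s_{j,i}\,s-\frac1{2L^2},\qquad f_{j,i}(s)=1+\sum_{j'=1}^j\omega^{j'}g_{j',i}(s)\;.
\]
We have $|g_{j,i}|\le2$, and therefore $|f_{j,i}-1|\le4\omega\le2/5$.

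For each $i\le J$ and $s\in\Gamma$, in a fixed order, round $j$ presents $\ell$ copies of the following item. It has direction $u_j$, consumes $1-s$ of resource $(i,0)$ and $s$ of resource $(i,1)$, and has value
\[
\tfrac12+\delta\big(f_{j-1,i}(s)-\omega^js^2\big)\in\big[\tfrac12,\tfrac12+2\delta\big]\;.
\]
The items of round $j$ depend only on $u_j$ and on the positions of \emph{earlier} rounds. We call an item \emph{marked} if $s=s_{j,i}$. Round $j$ has $b_j\Delta$ marked items, so their total number $G$ is at most $kn\Delta=nM\le B$.

\paragraph{Final items.}
After the rounds come $2B-G$ \emph{closing} items, which have value $1$ and use no auxiliary resource. There is one of direction $-u_j$ for each marked item of each round $j$, and there are $2B-2G$ of direction $0$.

Last, consider each auxiliary resource, and let $R\in[0,B]$ be the capacity that the marked items leave on it. We add $B$ \emph{filler} items of value $2\delta$, each consuming $R/B$ of this resource and nothing else.

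The total number of items is at most $BL+2B+2JB\le2BL\le T$.

\begin{lemma}\label{lem:opt}
For all directions, bits and positions, the unique optimum of \eqref{eq:lp} accepts exactly the marked, closing and filler items. Moreover, $B\le2B-G/2\le\OPT\le3B$, so the instance is regular.
\end{lemma}

\begin{proof}
This solution contains $2B$ items with a direction, and their directions sum to zero. It therefore exactly fills every main resource, and the fillers make it exactly fill every auxiliary one.

Give the price $4^{-k}$ to each main resource, the prices $\delta f_{kn,i}(0)$ and $\delta f_{kn,i}(1)$ to $(i,0)$ and $(i,1)$, and the price $0$ to unused resources. The auxiliary prices lie in $(0,2\delta)$. The \emph{surplus} of an item is its value minus the price of its consumption. An item with a direction pays exactly $1/2$ for the main resources. Closing and filler items therefore have positive surplus.

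Since $f_{kn,i}$ is affine, an item $(i,s)$ of round $j$ pays $\delta f_{kn,i}(s)$ for the auxiliary resources. Its surplus is
\[
\delta\omega^j\Big(\frac1{2L^2}-(s-s_{j,i})^2-\sum_{j'>j}\omega^{j'-j}g_{j',i}(s)\Big)\;.
\]
The last sum has absolute value at most $4\omega<1/(2L^2)$, and $(s-s_{j,i})^2\ge1/L^2$ for unmarked items. The surplus is thus positive for marked items and negative for the other items of the rounds.

The value of any feasible fractional solution is at most its total surplus plus $B$ times the sum of the prices. The proposed solution attains this bound and is the only maximizer of the total surplus. Hence it is the unique optimum. Its value is at least $G/2+(2B-G)$ and at most $2B+4JB\delta\le3B$.
\end{proof}

Let $N_j$ be the number of items that the algorithm accepts in round $j$, and define
\[
W=\sum_{j=1}^{kn}(N_j-b_j\Delta)\,u_j\;.
\]
The next lemma shows that this discrepancy cannot be repaired with the final items.

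\begin{lemma}\label{lem:loss}
Every execution satisfies $\OPT-\ALG\ge\frac12\|W\|_1-\frac1{32}$.
\end{lemma}

\begin{proof}
Let $N=\sum_jN_j$, and suppose that the algorithm rejects $q$ closing items and accepts the other $C=2B-G-q$. The sum of the accepted directions is within $\ell_1$-distance $q$ of $W$. By \eqref{eq:cube}, we have $N+C\le2B-\|W\|_1+q$, and also $N\le2B$. The accepted items of the rounds are worth at most $N/2+4B\delta$, and the fillers at most $4JB\delta$. Therefore
\[
\ALG\le\frac{N+C}2+\frac C2+8JB\delta\le2B-\frac G2-\frac{\|W\|_1}2+\frac1{32}\;,
\]
and the claim follows from Lemma \ref{lem:opt}.
\end{proof}

\subsection{Accumulation of the errors}

By Lemma \ref{lem:opt}, the correct decision for an item of a round is to accept it if and only if it is marked, whatever happens in later rounds. Since the algorithm is online, the law of $N_j$ depends only on $(u_1,b_1),\dots,(u_j,b_j)$.

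\begin{lemma}\label{lem:hide}
Fix $(u_1,b_1),\dots,(u_{j-1},b_{j-1})$ and $u_j$, and let $\E_b$ denote the expectation when $b_j=b$. Then
\[
|\E_1[N_j]-\E_0[N_j]|\le1/2\;.
\]
\end{lemma}

\begin{proof}
Condition on the coins of the algorithm and on the positions and predictions of the earlier rounds, whose joint law does not depend on $b_j$. The items of round $j$ are then fixed, and $N_j\in[0,2B]$ is a function of their predictions. Let $\Lambda$ be the likelihood ratio of these predictions under $b_j=1$ with respect to $b_j=0$.

Under $b_j=0$, the predictions independently say to accept with probability $1-Q$. Marking one item changes this probability to $Q$. The corresponding likelihood ratio has mean $1$ and second moment
\[
\chi=\frac{Q^2}{1-Q}+\frac{(1-Q)^2}Q=1+\frac{4\gamma^2}{1-\gamma^2}\le e^{6\gamma^2}\;.
\]
Let $\Lambda_{i,s}$ be the product of these ratios over the $\ell$ copies of item $(i,s)$. Under $b_j=0$, these variables are independent, with mean $1$ and second moment $\chi^\ell\le\sqrt L$. Since $\Lambda=\prod_{i\le J}\frac1L\sum_{s\in\Gamma}\Lambda_{i,s}$, we have
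\[
\E_0[(\Lambda-1)^2]=\Big(1+\frac{\chi^\ell-1}L\Big)^J-1\le e^{J/\sqrt L}-1\le\frac{2J}{\sqrt L}\le\frac1{4B^2}\;,
\]
where we used $J\le m/4$ and $\sqrt L\ge m^2B^2$. By the Cauchy--Schwarz inequality,
\[
|\E_1[N_j]-\E_0[N_j]|=\big|\E_0[(\Lambda-1)(N_j-B)]\big|\le\frac1{2B}\cdot B=\frac12\;.
\]
Averaging over the conditioning concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lb}]
Split $\R^{2k}$ into $k$ coordinate planes, and assign $n$ rounds to each plane. Write $e_j=\E[N_j]-b_j\Delta$. We choose the directions and bits by induction on $j$.

First, take $u_j$ in the plane of round $j$, with $\|u_j\|_2=1/2$, orthogonal to the deterministic vector $\sum_{j'<j}e_{j'}u_{j'}$. Such a vector exists because the plane has dimension two, and it satisfies $\|u_j\|_1\le1$. Next, by Lemma \ref{lem:hide}, the values of $e_j$ for $b_j=0$ and $b_j=1$ differ by at least $\Delta-1/2\ge\Delta/2$. We can therefore choose $b_j$ so that $|e_j|\ge\Delta/4$.

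By Pythagoras' theorem, the component of $\E[W]=\sum_je_ju_j$ in each plane has Euclidean norm at least $\Delta\sqrt n/8$. Hence
\[
\E\|W\|_1\ge\|\E[W]\|_1\ge\frac{k\Delta\sqrt n}8=\frac{M\sqrt n}8\;.
\]
Lemma \ref{lem:loss} and the inequality $n\ge B/(2M)$ now give
\[
\E[\OPT-\ALG]\ge\frac{M\sqrt n}{16}-\frac1{32}\ge\frac{M\sqrt n}{32}\ge\frac1{32}\sqrt{\frac{BM}2}\;.
\]
Some choice of the positions satisfies the same inequality, with the expectation taken only over the predictions and the coins of the algorithm. This fixes a regular instance with $\OPT\le3B$. The relative loss on it is at least $\frac1{96}\sqrt{M/(2B)}$, and \eqref{eq:M} concludes the proof.
\end{proof}

\begin{corollary}\label{cor:tight}
Let $m\ge8$, $B\ge1$, $T\ge(mB)^8$ and $2\le K\le T$ be integers, and let $\gamma\in(0,1/2]$. On regular instances with at most $T$ requests of at most $K$ options, the optimal average ratio is
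\[
1-\Theta\left(\min\left\{1,\ \sqrt{\frac{m\,\ln m\,\ln T}{\gamma^2B}}\right\}\right),
\]
with universal constants. This holds for deterministic and for randomized algorithms, and both for uniform noise with signal $\gamma$ and for arbitrary predictions with advantage $\gamma$.
\end{corollary}

\begin{proof}
Theorem \ref{thm:lb} bounds the loss from below for randomized algorithms and uniform noise. Conversely, let $\rho^2=3200\,m\ln(m+1)\ln(TK)/(\gamma^2B)$. If $\rho\le1$, then Theorem \ref{thm:pack} gives a deterministic algorithm with a loss of at most $\rho$ for all predictions with advantage $\gamma$. Otherwise, we use that the loss is at most $1$.
\end{proof}

\paragraph{Consistency, smoothness and average-case performance.}
In the range of Corollary \ref{cor:tight}, fix a ratio $1-\rho$, with $\rho$ below a small universal constant and $B$ as in Theorem \ref{thm:pack}. Proposition \ref{prop:smooth} limits the number of errors that any algorithm with this consistency can tolerate. Theorem \ref{thm:lb} limits how weak the predictions can be for any algorithm to reach this ratio on average. Algorithm $\AP$ meets both limits at once, up to constant factors. On regular instances, the tradeoff between consistency and smoothness therefore remains, while average-case performance adds no further cost beyond constants. By Proposition \ref{prop:conflict}, this conclusion fails if the optimum is not required to be unique.

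\end{document}
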